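# Towards a Simple Generalization Proof for Feature Extrapolation: A Hold-Out Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the generalization theorem of Wu, Yang and Yan for open-world feature extrapolation, where a model is trained by $T$ steps of SGD on a collection of $M$ proxy data blocks. The original argument relies on uniform stability and follows a perturbation through the network and through every update. We replace it with a hold-out argument that has two steps: 1) the at most $T$ blocks read by SGD are charged their worst-case loss; 2) all other blocks serve as a test set. For a loss in $[0,\lambda]$, and under the i.i.d. model of the original analysis, this bounds the expected generalization gap by $\lambda T/M+\lambda\sqrt{\log(1/\delta)/(2M)}$ with probability at least $1-\delta$. The bound implies the theorem as stated and removes its exponential factor. The proof uses only Hoeffding's lemma and the inequalities of Jensen and Markov.

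## 1 Introduction

Models for attribute data often meet features at test time that were absent from training. Wu, Yang and Yan [1] address this with FATE, which infers embeddings of new features by message passing and is trained on randomly chosen blocks of data. Their main theorem (Theorem 1 of [1]) concerns $d$ raw features, a collection $\mathcal S$ of $M$ blocks, $T$ SGD updates and a loss bounded by $\lambda$. It asserts that, with probability at least $1-\delta$,

$$
\mathbb E_A[R(h_{\mathcal S})-R_{emp}(h_{\mathcal S})]\le \mathcal O\Big(\frac{d^T}{M}\Big)+\Big(\mathcal O\Big(\frac{d^T}{M^2}\Big)+\lambda\Big)\sqrt{\frac{\log(1/\delta)}{2M}}. \tag{1}
$$

The difficulty is that the trained model $h_{\mathcal S}$ depends on the blocks used to evaluate it. In [1] this is handled by a stability theorem, derived from a sample-exchange identity and McDiarmid's inequality. The stability constant is then estimated through norm bounds for graph convolution, two gradient comparisons and a recursion for coupled SGD runs. This invites a question: *does the bound require any knowledge of what the updates do?*

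It does not. Once its random choices are fixed, SGD reads at most $T$ blocks, and its output is independent of all the others. The error on those other blocks concentrates like an ordinary test error. Averaging over the random choices preserves this concentration, by a convexity argument known from the study of cross-validation [2, 3, 4].

**The contributions of this note are:** 1) a self-contained proof of (1) in a few lines, with no stability theorem and no gradient estimate; 2) a stronger bound, with $T$ in place of $d^T$ and no $\mathcal O(d^T/M^2)$ term, valid for any architecture; 3) an example showing that the sampling assumption used in [1] and here cannot be dropped.

## 2 Methodology

We recall the setting of Section 3 and Appendix C of [1]. All maps are assumed measurable.

### 2.1 Model and Risks

**Data Blocks.** A block $\mathbf O=(\mathbf X,Y)$ consists of a binary feature matrix and the labels of its rows. A test block is generated by drawing a feature set and then drawing data on those features. We write $P$ for its law and $\mathcal S=(\mathbf O_1,\dots,\mathbf O_M)$ for the proxy training blocks.

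**Predictors.** A predictor $h$ maps a matrix $\mathbf X$ to one prediction per row. The network analyzed in [1] is

$$
h(\mathbf X)=\sigma(\mathbf X\hat{\mathbf W}\Phi),\qquad \hat{\mathbf W}=(\mathbf D_{out}^{-1}\mathbf X^\top\mathbf D_{in}^{-1}\mathbf X)^{\lfloor L/2\rfloor}\mathbf W. \tag{2}
$$

Here $\sigma$ is the sigmoid, $L$ is the depth, and $\mathbf W,\Phi$ are the parameters. The diagonal matrices $\mathbf D_{in},\mathbf D_{out}$ hold the row and column sums of $\mathbf X$. Our main proof does not use this form.

**Risks.** Let $\ell(h,\mathbf O)$ be the average of the loss $l(y_i,\hat y_i)$ over the rows of $\mathbf O$. Define

$$
R(h)=\mathbb E_{\mathbf O\sim P}\,\ell(h,\mathbf O),\qquad R_{emp}(h)=\frac1M\sum_{m=1}^M\ell(h,\mathbf O_m).
$$

### 2.2 Model Learning

We use three assumptions, each of which is part of the analysis in [1].

**(A1) Bounded Loss.** We have $0\le l\le\lambda$ for some $\lambda>0$, and hence $0\le\ell\le\lambda$.

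**(A2) I.i.d. Blocks.** The blocks $\mathbf O_1,\dots,\mathbf O_M$ are independent with law $P$. This is the model of [1, Appendix C.1], where the joint density of the blocks is factorized and a test block is exchanged with a training block. Rows within a block may be dependent.

**(A3) One Block per Update.** A random seed $\xi$, independent of $\mathcal S$, determines the initial parameters and indices $m_1,\dots,m_T$. Update $t$ is a function of the current parameters, the seed and the block $\mathbf O_{m_t}$.

The SGD of [1] satisfies (A3): it samples the indices uniformly and computes each gradient, including the message passing, on the selected block. We write $h_{\mathcal S}$ for the final predictor and $\mathbb E_A$ for expectation over $\xi$ with $\mathcal S$ fixed.

## 3 Generalization Analysis

Our main result is the following. Its complete proof is in Appendix A.

**Theorem 1.** *Assume (A1)–(A3), and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal S$,*

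$$
\mathbb E_A[R(h_{\mathcal S})-R_{emp}(h_{\mathcal S})]\le\frac{\lambda T}{M}+\lambda\sqrt{\frac{\log(1/\delta)}{2M}}. \tag{3}
$$

*If, as in [1], the output is a sigmoid and $l$ is $\beta$-Lipschitz in the prediction, the same statement holds with $\beta T/M$ in place of $\lambda T/M$.*

**Recovering the Original Bound.** For $d\ge2$ we have $T\le d^T$. So (3) gives (1) for all $M$, $T$ and $\delta$, with the $\mathcal O(d^T/M^2)$ term equal to zero. The second assertion shows that the hidden constant can be taken independent of $\lambda$.

The case $d=1$ is also covered, in the sense that the notation has in [1]. There $\mathcal O(d^T/M)$ abbreviates a multiple of

$$
\gamma_0=\frac{2\beta\beta' d}{M}\sum_{t=1}^T(1+\beta'd)^{t-1},
$$

where $\beta'>0$ is a smoothness constant. The sum is at least $T$, so $\beta T/M\le\gamma_0/(2\beta')$ for every $d\ge1$.

**Comparison with the Original Proof.** The estimates in the appendix of [1] combine to give

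$$
2\gamma_0+(4M\gamma_0+\lambda)\sqrt{\frac{\log(1/\delta)}{2M}}.
$$

Since $M\gamma_0$ does not decay with $M$, this has $\mathcal O(d^T)$ where (1) has $\mathcal O(d^T/M^2)$. Theorem 1 establishes the stronger form that is actually stated in [1].

**Role of the Sampling Assumption.** In the implemented method, the blocks are overlapping sub-matrices of one training matrix, and (A2) is an idealization. Without that idealization, (1) is false. The following example is proved in Appendix B.

**Proposition 2.** *Fix $N\ge B\ge1$ and $T\ge1$, and let $d\ge4$ be even. Instead of (A2), let $\mathcal S$ list all sub-matrices with $B$ rows and $d/2$ raw features of one training matrix with $N$ i.i.d. rows. There are a data distribution, a loss affine in the prediction with $\lambda=\beta=1$, and an initialization for which SGD on the network (2) has expected gap at least $1/4$ with probability at least $2^{-N}$.*

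Here $M\ge\binom d{d/2}\ge2^d/(d+1)$. For $\delta=2^{-N-1}$, the right side of (1) therefore tends to zero as $d\to\infty$, while the gap does not.

## 4 Connection to Other Proof Techniques

The tools in our proof are classical. What this note adds is the observation that (1) reduces to a hold-out estimate. We know of no earlier treatment of (1) other than [1].

**Hold-Out and Cross-Validation** provide the closest earlier work. Hoeffding [2] used convexity of the exponential to control averages of dependent sums, each made of independent terms. Blum, Kalai and Langford [3] compared the $k$-fold estimate for a randomized hypothesis with a single hold-out estimate. Cornec [4] obtained a Hoeffding-type bound for the left-out error of predictors averaged over data-independent subsamples. Our concentration step is the same device, with the blocks read by SGD as the subsample.

**Sample Compression** also tests a predictor on examples that were not used to build it. The idea goes back to Littlestone and Warmuth [5], and Laviolette and Marchand [6] developed PAC-Bayes bounds for randomized compressed classifiers. Those results pay for a data-dependent choice of subset through a union bound or a divergence term. SGD chooses its subset without looking at the data, so we need neither.

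**Algorithmic Stability** [7] was applied to SGD by Hardt, Recht and Singer [8] and to graph convolutional networks by Verma and Zhang [9]. The proof in [1] belongs to this line. The fact that $T$ steps select a given example with probability at most $T/M$ is already used in [8], and more recently in [10]. It gives stability $\gamma\le\lambda T/M$, but the bounded-differences argument then leaves a term of order $\lambda T\sqrt{\log(1/\delta)/M}$, which is too large for (1).

Nguyen-Cung and Nguyen [11] recently proved the sharp general stability bound $\mathcal O\big(\gamma\log(1/\delta)+\lambda\sqrt{\log(1/\delta)/M}\big)$. It rests on a moment inequality for weakly interacting functions. Compared with (1), it has an extra $\log(1/\delta)$ in the first term and an extra constant in the second.

## 5 Conclusion

The generalization theorem of [1] follows from counting the blocks that SGD reads and testing on the rest. The resulting bound needs no smoothness and has no explicit dependence on the number of raw features. It is informative only when $T<M$. Like the original analysis, it assumes that training and test blocks are independent draws from one law.

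## References

[1] Q. Wu, C. Yang and J. Yan. Towards open-world feature extrapolation: An inductive graph learning approach. *NeurIPS*, 2021. arXiv:2110.04514.

[2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

[3] A. Blum, A. Kalai and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*, 203–208, 1999.

[4] M. Cornec. Estimating subagging by cross-validation. arXiv:1011.5142, 2010.

[5] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[6] F. Laviolette and M. Marchand. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. *JMLR*, 8:1461–1487, 2007.

[7] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

[8] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

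[9] S. Verma and Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. *KDD*, 2019.

[10] J. Shin and S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.

[11] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

## A Analysis of the Generalization Gap

We use Hoeffding's lemma [2]: if $Z$ has mean zero and lies in an interval of length $\lambda$, then

$$
\mathbb E\,e^{sZ}\le e^{s^2\lambda^2/8}\qquad\text{for all } s\in\mathbb R. \tag{4}
$$

For completeness, $\varphi(s)=\log\mathbb E\,e^{sZ}$ satisfies $\varphi(0)=\varphi'(0)=0$, and $\varphi''(s)$ is the variance of $Z$ under the law reweighted by $e^{sZ}$. This variance is at most $\lambda^2/4$, because $Z$ stays within $\lambda/2$ of the midpoint of the interval. Integrating twice gives (4).

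### A.1 Proof of the bound (3)

Let $J=\{m_1,\dots,m_T\}$ be the set of indices read by the algorithm, and put

$$
g(h,\mathbf O)=R(h)-\ell(h,\mathbf O),\qquad U=\sum_{m\notin J}g(h_{\mathcal S},\mathbf O_m).
$$

Since $g\le\lambda$ and $|J|\le T$,

$$
M\big(R(h_{\mathcal S})-R_{emp}(h_{\mathcal S})\big)\le\lambda T+U. \tag{5}
$$

Condition on $\xi$, which fixes $J$, and then on $(\mathbf O_m)_{m\in J}$, which fixes $h_{\mathcal S}$ by (A3). The other blocks are still independent with law $P$. So $U$ is conditionally a sum of at most $M$ independent mean-zero terms, each lying in an interval of length $\lambda$. Jensen's inequality and (4) give

$$
\mathbb E_{\mathcal S}\,e^{s\,\mathbb E_AU}\le\mathbb E_{\mathcal S,\xi}\,e^{sU}\le e^{Ms^2\lambda^2/8}. \tag{6}
$$

Take $u=\lambda\sqrt{M\log(1/\delta)/2}$ and $s=4u/(M\lambda^2)$. By Markov's inequality,

$$
\Pr_{\mathcal S}(\mathbb E_AU>u)\le e^{-su+Ms^2\lambda^2/8}=e^{-2u^2/(M\lambda^2)}=\delta.
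$$

Applying $\mathbb E_A$ to (5) and dividing by $M$ proves (3). ∎

### A.2 Replacing $\lambda T$ by $\beta T$

Let $h_0$ be the constant predictor $\sigma(0)=1/2$. Every sigmoid output is within $1/2$ of this value, so $|\ell(h,\mathbf O)-\ell(h_0,\mathbf O)|\le\beta/2$. Hence $g(h,\mathbf O)\le g(h_0,\mathbf O)+\beta$, and (5) holds with right side $\beta T+U'$, where

$$
U'=U+\sum_{m\in J}g(h_0,\mathbf O_m).
$$

Fix $\xi$. Integrate $e^{sU'}$ first over the blocks outside $J$ and then over those in $J$. By (4), each of the $M$ blocks contributes a factor of at most $e^{s^2\lambda^2/8}$. Thus (6) holds for $U'$, and the same application of Markov's inequality proves the second assertion of Theorem 1. ∎

## B Proof of Proposition 2

Let every raw feature take a single value, so that all entries of the feature matrix equal $1$. Let the labels be independent fair bits, and take $l(y,\hat y)=|y-\hat y|$, which is affine in $\hat y\in[0,1]$. Then every predictor has $R(h)=1/2$. In (2), use one-dimensional embeddings $w_1,\dots,w_d$, initialize $w_j=\Phi=1$, and take any positive step size.

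With probability $2^{-N}$, all training labels equal $1$. Suppose this happens, and consider a block with column set $K$. Mean pooling preserves $\sum_{j\in K}w_j$, so the loss on this block is

$$
1-\sigma\Big(\Phi\sum_{j\in K}w_j\Big).
$$

All its partial derivatives are nonpositive when the parameters are positive. SGD therefore keeps every parameter at least $1$. Since $|K|=d/2\ge2$, every run ends with $R_{emp}(h_{\mathcal S})\le1-\sigma(2)<1/4$, and the gap exceeds $1/4$. ∎
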